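# Certifying Ergodicity and Bias by Discounting: Non-Expansive Markov Chains with Gaussian or Lattice Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for discounted estimators depend on an ergodicity constant $\kappa$ that is rarely known. We bound $\kappa$ from the discounted chain alone, for two classes of chains. The first consists of non-expansive recursions with isotropic Gaussian noise. The second consists of lazy Wasserstein non-expansive chains on graphs, with bounded jumps and a uniformly positive chance of crossing each edge. Neither reversibility nor the existence of a stationary distribution is assumed.

Let $\sigma$ be the noise level, and let $V$ be the largest steady-state variance of a 1-Lipschitz function under the discounted chain. For every discount factor $\gamma$ and every restart distribution, we prove that $\sigma^2+V\ge c\sigma^2/(1-\gamma\kappa)$. A variance far enough below the diffusive scale $\sigma^2/(1-\gamma)$, at one sufficiently long horizon, therefore certifies geometric ergodicity. It also bounds the errors in steady-state and Poisson equation estimation. In the Gaussian case the constants do not depend on the dimension, and $V<\gamma\sigma^2/(2(1-\gamma))$ is the sharp variance criterion for ergodicity. In that case we also obtain a non-reversible analogue of E. Milman's equivalence between concentration and spectral gap.

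## 1 Introduction

Let $P$ be a transition kernel that we can simulate, and let $f$ be a cost function. Two basic targets of simulation are:

1. the steady-state mean $\pi f$;
2. the solution $\bar h=\sum_{n\ge0}(P^nf-\pi f)$ of the Poisson equation.

Discounting replaces $P$ by the kernel
$$P_\gamma(x,\cdot)=\gamma P(x,\cdot)+(1-\gamma)\nu(\cdot),$$
which restarts from a distribution $\nu$ at geometric times. This kernel always has a stationary distribution $\pi_\gamma$, and $\pi_\gamma$ can be sampled exactly.

Che and Dong quantified the resulting tradeoff between efficiency and accuracy. If $P$ is Wasserstein ergodic with constant $\kappa$, their bound on the steady-state bias is proportional to $(1-\gamma)/(1-\gamma\kappa)$. Their bound on the variance of Lipschitz functions under $\pi_\gamma$ is proportional to $1/(1-\gamma\kappa)$. Using these results requires knowing $\kappa$, which is usually harder than the estimation problem itself. For a queueing network, even the existence of $\pi$ may be in doubt.

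This paper asks whether the discounted chain can reveal that its own horizon is long enough. In general it cannot, since a chain started in one well of a double-well potential looks stationary for a very long time. We show that it can when $P$ does not expand Wasserstein distances and has Gaussian or lattice noise (Assumption 1). Non-expansiveness is the boundary case $\kappa=1$ of Wasserstein contraction. It typically follows from convexity or monotonicity, and it holds for stable and unstable systems alike.

Our main result (Theorem 1) reverses the variance bound:
$$\frac1{1-\gamma\kappa}\le C\Big(1+\frac{V(\pi_\gamma)}{\sigma^2}\Big).\tag{1}$$
Here $V(\pi_\gamma)$ is the largest variance of a 1-Lipschitz function under $\pi_\gamma$. When the right side is well below the horizon $1/(1-\gamma)$, restarts cannot account for the small variance, and $P$ must itself mix. We then bound the bias and variance in both estimation tasks using only $\sigma$, $\gamma$ and $\pi_\gamma$ (Theorems 3 and 4). For Gaussian noise, Theorem 2 gives the sharp threshold and a two-sided characterization of the relaxation time.

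### 1.1 Related literature

Variance bounds under strict Wasserstein contraction go back to Ollivier [2009] and Joulin and Ollivier [2010], and Che and Dong apply them to discounting. We prove an implication in the opposite direction.

The model for such a converse is the theorem of E. Milman [2009]. For log-concave measures, and more generally for reversible diffusions of non-negative curvature, it shows that concentration of Lipschitz functions controls the spectral gap. Ledoux [2011] gave a semigroup argument that passes from concentration to isoperimetry, and we adapt it in Theorem 2. Münch [2023] proved an analogue of Milman's theorem for reversible chains with non-negative Ollivier curvature.

The closest result without reversibility is due to Münch and Salez [2023]. They show that finite non-negatively curved chains have at least diffusive displacement until they mix. We use a variant of their coupling in the lattice case.

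All of these converses start from a given stationary distribution. Our hypothesis concerns the discounted chain, and the existence of $\pi$ is a conclusion. The hypothesis also involves the variance of one function at a time, rather than the total displacement. This makes the Gaussian results dimension-free. Our main tool is a form of Harris' argument (see Hairer and Mattingly [2011]) in which the Lyapunov function depends on the test function and changes at each step.

Altschuler and Talwar [2022] prove exponential tails for the stationary law of the Langevin algorithm with a convex potential. Theorem 2 gives a Poincaré inequality for that law. Hsu et al. [2019] estimate the spectral gap of a general finite reversible chain, at a cost that grows with the inverse of the smallest stationary probability.

### 1.2 Notations

The state space is $(\mathcal X,d)$. We write $\mathrm{Lip}$ for the set of 1-Lipschitz functions, $W$ for the Wasserstein-1 distance, and
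$$V(\mu)=\sup_{f\in\mathrm{Lip}}\mathrm{var}_\mu f\in[0,\infty],\qquad d_A(x)=\inf_{y\in A}d(x,y).$$
The standard normal distribution function and density are $\Phi$ and $\varphi$.

The *ergodicity constant* $\kappa$ is the infimum of all $\rho\in(0,1)$ for which there are a stationary distribution $\pi$, a function $U:\mathcal X\to[1,\infty)$ and $M<\infty$ with
$$\sup_{|g|\le U}|P^ng(x)-\pi g|\le MU(x)\rho^n\quad\text{for all }x,n.$$
We set $\kappa=1$ if there is no such $\rho$. Such a bound implies the Wasserstein ergodicity assumed by Che and Dong, in the metric $(U(x)+U(y))\mathbf 1_{x\ne y}$.

## 2 Preliminaries

### 2.1 Properties of the discounted chain

The stationary distribution of $P_\gamma$ is $\pi_\gamma=(1-\gamma)\sum_{n\ge0}\gamma^n\nu P^n$. Dropping the first $n$ terms gives
$$\pi_\gamma P^n\le\gamma^{-n}\pi_\gamma.\tag{2}$$
Thus an event that is rare under $\pi_\gamma$ stays rare for about $1/(1-\gamma)$ steps of $P$. This is the only property of discounting needed for (1).

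### 2.2 Non-expansive chains with noise

**Assumption 1.** *One of the following holds.*

**(G)** *$\mathcal X=\mathbb R^m$ with the Euclidean metric, and*
$$X_{n+1}=S\big(T(X_n)+\sigma Z_{n+1}\big).$$
*The maps $S,T:\mathbb R^m\to\mathbb R^m$ are 1-Lipschitz, $\sigma>0$, and the $Z_n$ are independent standard normal vectors.*

**(L)** *$\mathcal X$ is a connected, locally finite graph with its graph metric, and $P=(I+Q)/2$. The kernel $Q$ makes jumps of length at most $\sigma$, where $\sigma\ge1$, and satisfies $W(\delta_xQ,\delta_yQ)\le d(x,y)$. There are $k\ge1$ and $p>0$ such that $\max_{1\le j\le k}Q^j(x,z)\ge p$ whenever $d(x,z)=1$.*

In both cases $P$ maps $\mathrm{Lip}$ into itself. Throughout, $c$, $C$ and $\theta_0$ are positive constants, and $c$, $C$ may change from line to line. They are absolute under (G). Under (L) they depend only on $p$, $k$ and $\sigma$.

**Example 2.1.** Condition (G) covers $X_{n+1}=BX_n+\sigma Z_{n+1}$ for any matrix with $\|B\|\le1$. It also covers the Lindley recursion $X_{n+1}=(X_n-a+\sigma Z_{n+1})^+$ for any real $a$.

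**Example 2.2.** Let $u$ be convex with a $\beta$-Lipschitz gradient. The projected Langevin algorithm with step size $h\le2/\beta$ satisfies (G), with $T=I-h\nabla u$, $\sigma^2=2h$, and $S$ the projection onto a closed convex set. The implicit scheme for a diffusion with drift $-F$, where $F$ is maximal monotone, also satisfies (G). The field $F$ need not be a gradient.

**Example 2.3.** Let $Q$ be a uniformized open Jackson network on $\mathbb Z_+^m$ in which every station can be reached from outside. Under common clocks, an extra job can only stay, move or leave. Hence $Q$ is non-expansive in $\ell^1$, and (L) holds with $\sigma=2$ and $k=m$. The value of $p$ depends on $m$ and on the smallest positive transition probability, but not on the distance to critical load.

Some noise condition is necessary. The lazy simple random walk on $\mathbb Z_+$ absorbed at $0$ is non-expansive, and $V(\pi_\gamma)=0$ for $\nu=\delta_0$. Yet it has $\kappa=1$.

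## 3 Ergodicity from the discounted variance

For $\gamma\in(0,1)$ and a restart distribution $\nu$, define
$$s^2=\sigma^2+V(\pi_\gamma),\qquad \tau=\frac{s^2}{\sigma^2},\qquad\theta=(1-\gamma)\tau,\qquad D(y)=s+W(\delta_y,\pi_\gamma).$$
Here $\tau$ is the time the noise needs to diffuse over a distance $s$, and $\theta$ is the ratio of this time to the horizon. We say that *the test passes* if $\theta\le\theta_0$.

**Theorem 1.** *Under Assumption 1, inequality (1) holds for every $\gamma$ and $\nu$. If the test passes, then $P$ has a unique stationary distribution $\pi$, with*
$$1-\kappa\ge c/\tau,\qquad V(\pi)\le Cs^2.$$
*Moreover, for all $y$ and $n$,*
$$W(\delta_yP^n,\pi)\le Cs\,e^{-cn/\tau}+\big(D(y)-csn/\tau\big)^+.\tag{3}$$

The second term in (3) describes an approach at linear speed, as when a long queue drains. The first describes the exponential convergence that follows.

Inequality (1) has the right order for all $\gamma$. For the AR(1) chain with coefficient $\phi\in(0,1)$ and $\nu=\delta_0$, we have $V(\pi_\gamma)=\gamma\sigma^2/(1-\gamma\phi^2)$ and $\kappa\ge\phi$. Hence $\tau\le2/(1-\gamma\kappa)$.

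More can be said under (G). Let $\kappa_2$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$, and let $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$.

**Theorem 2.** *Suppose (G) holds.*

*(1) If $P$ has a stationary distribution $\pi$, then $V(\pi)<\infty$ and $\kappa<1$. Every bounded Lipschitz function $f$ satisfies*
$$\mathrm{var}_\pi f\le C\big(\sigma^2+V(\pi)\big)\,\pi|\nabla f|^2,$$
*and*
$$\frac{V(\pi)}{\sigma^2}\le\frac1{1-\kappa_2^2}\le C\Big(1+\frac{V(\pi)}{\sigma^2}\Big).$$

*(2) Suppose that, for some $\gamma$ and $\nu$,*
$$V(\pi_\gamma)<\frac{\gamma\sigma^2}{2(1-\gamma)}.\tag{4}$$
*Then $P$ has a stationary distribution, and so $\kappa<1$ and $\kappa_2<1$. The threshold is sharp: the chain $X_{n+1}=(X_n+\sigma Z_{n+1})^+$ with $\nu=\delta_0$ attains equality in (4) for every $\gamma$, and it has no stationary distribution.*

Che and Dong observe in three examples that the stationary variance has the same order as the relaxation time. Part (1) shows that this holds throughout class (G), up to the additive one-step noise. Combined with Theorem 1, it also gives $1-\kappa_2\ge c/\tau$ whenever the test passes.

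## 4 Steady-state estimation

### 4.1 Bias and variance quantification

Let $\sigma_\gamma^2(f)$ be the asymptotic variance of the sample average of $f$ along the discounted chain.

**Theorem 3.** *Suppose Assumption 1 holds and the test passes. Let $f\in\mathrm{Lip}$.*

*(1) For any restart distribution, $|\pi_\gamma f-\pi f|\le Cs\,\theta^{1/3}$.*

*(2) If $\nu=\delta_x$, then*
$$|\pi_\gamma f-\pi f|\le C\theta\,\frac{D(x)^2}{s},\qquad\sigma^2_\gamma(f)\le C\tau s\,D(x).$$

Part (1) controls the bias by the variance alone, with no reference to the distance between $\nu$ and $\pi$. When $D(x)$ is comparable to $s$, part (2) gives a bias of order $(1-\gamma)\tau s$ and an asymptotic variance of order $\sigma^2\tau^2$. These are the orders found by Che and Dong, with the unknown $1/(1-\gamma\kappa)$ replaced by $\tau$.

### 4.2 Choosing the discount factor

The next result shows that every stable chain eventually passes the test.

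**Proposition 1.** *Suppose Assumption 1 holds, $P$ has a stationary distribution $\pi$, and $\nu=\delta_x$. Then $s_\pi^2=\sigma^2+V(\pi)$ is finite, and the test passes whenever*
$$\frac1{1-\gamma}\ge C\,\frac{s_\pi^2}{\sigma^2}\Big(1+\frac{W(\delta_x,\pi)}{s_\pi}\Big)^{3/2}.$$

The quantity $V(\pi_\gamma)$ is a supremum over Lipschitz functions and may be hard to estimate. Replacing $s$ by a radius can lose a factor that depends on the dimension, but it gives a finite-sample certificate.

**Corollary 1.** *Suppose Assumption 1 holds, $\nu=\delta_x$, and $\alpha\in(0,1)$. Draw at least $C\log(1/\alpha)$ independent samples from $\pi_\gamma$. Let $\hat s$ be $\sigma$ plus their largest distance from $x$. With probability at least $1-\alpha$, the following implication holds: if $(1-\gamma)\hat s^2\le\theta_0\sigma^2$, then $\pi$ exists and*
$$1-\kappa\ge c\,\frac{\sigma^2}{\hat s^2},\qquad W(\pi_\gamma,\pi)\le C(1-\gamma)\frac{\hat s^3}{\sigma^2}.$$

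Each sample costs one regeneration cycle, so the number of cycles needed does not depend on the mixing rate.

## 5 Poisson equation estimation

Let $N_\gamma$ be independent of the chain, with $\mathbb P(N_\gamma>n)=\gamma^n$. The discounted estimator and its mean are
$$H=\sum_{n<N_\gamma}\big(f(X_n)-\pi f\big),\qquad h_\gamma(y)=\mathbb E_yH=\sum_{n\ge0}\gamma^n\big(P^nf(y)-\pi f\big).$$
As in Che and Dong, $\pi f$ is treated as known.

**Theorem 4.** *Suppose Assumption 1 holds, the test passes for some $\nu$, and $f\in\mathrm{Lip}$. Then the series defining $\bar h$ converges and solves the Poisson equation. For every $y$, with $D=D(y)$,*
$$|\bar h(y)|\le C\frac{\tau D^2}{s},\qquad|h_\gamma(y)-\bar h(y)|\le C\theta\,\frac{\tau D^3}{s^2},\qquad\mathbb E[N_\gamma]\,\mathrm{var}_yH\le\frac{C\tau D^3}{s(1-\gamma)^2}.$$

A test carried out with one restart distribution thus controls the error at every state, including states the simulation has never visited.

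## 6 Conclusion

For non-expansive chains with Gaussian or lattice noise, a small discounted variance at one horizon implies ergodicity and bounds the error caused by discounting. The results have three limitations. Apart from the threshold (4), the constants produced by the proofs are too conservative for numerical use. The lattice constants depend on $p$, $k$ and $\sigma$, and hence on the size of a network. The sharp threshold and the $L^2$ characterization are proved only under (G).

## References

J. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629, 2022.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130, 2006.

S. Bobkov and C. Houdré. Isoperimetric constants for product probability measures. *Annals of Probability*, 25, 1997.

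E. Che and J. Dong. Discounting in Markov chain estimation. Manuscript.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári, and G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 29, 2019.

A. Joulin and Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. *Annals of Probability*, 38, 2010.

A. Karlsson. Non-expanding maps and Busemann functions. *Ergodic Theory and Dynamical Systems*, 21, 2001.

M. Ledoux. From concentration to isoperimetry: semigroup proofs. *Contemporary Mathematics*, 545, 2011.

S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

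E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Inventiones Mathematicae*, 177, 2009.

F. Münch. Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality. arXiv:2309.06493, 2023.

F. Münch and J. Salez. Mixing time and expansion of non-negatively curved Markov chains. *Journal de l'École polytechnique – Mathématiques*, 10, 2023.

Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256, 2009.

## A Proofs of the technical results

We repeatedly use the following consequence of the Cauchy–Schwarz inequality. If $Y\ge0$ is square integrable and $\mathbb P(Y>0)\le q<1$, then
$$(\mathbb EY)^2\le\frac q{1-q}\,\mathrm{var}\,Y,\qquad\mathbb EY^2\le\frac{\mathrm{var}\,Y}{1-q}.\tag{5}$$

### A.1 Three estimates for the $t$-step kernel

**Lemma 1.** *Under Assumption 1 there is $\varepsilon\in(0,1/2]$, with the same dependence as $c$, such that the following hold with $L=\sigma\sqrt t$.*

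*(a) For $t\ge0$, $f\in\mathrm{Lip}$ and $\lambda\in\mathbb R$, we have $P^te^{\lambda f}\le\exp(\lambda P^tf+\lambda^2L^2/2)$. In particular, $V(\delta_xP^t)\le L^2$.*

*(b) For $t\ge1/\varepsilon$ and bounded $g$, the function $P^tg$ is $\|g\|_\infty/(\varepsilon L)$-Lipschitz.*

*(c) Let $t\ge1/\varepsilon$, and let $f\in\mathrm{Lip}$ be non-negative with $P^tf(x)\le\varepsilon L$. Then for all $y$,*
$$P^tf(y)\le\max\{L/\varepsilon,\ d(x,y)-\varepsilon L\}.$$

Part (c) is the source of all contraction in this paper. It says that $P^tf$ cannot rise at full slope from a point where it is small. Decreasing $\varepsilon$ weakens each statement, so it suffices to prove each one for small $\varepsilon$.

*Proof under (G).* Given $X_0$, the state $X_t$ is an $L$-Lipschitz function of $(Z_1,\dots,Z_t)$. Gaussian concentration gives (a).

We next show that, for $0\le g\le1$,
$$P^tg(y)\le\Phi\big(\Phi^{-1}(P^tg(x))+|x-y|/L\big).\tag{6}$$
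This is a known Harnack-type estimate, proved by a shift coupling [Arnaudon et al., 2006; Feldman et al., 2018]. Start $X$ at $x$ and $Y$ at $y$. Drive $Y$ by the noise $Z_i-a_i$, where
$$\sigma a_i=\frac{T(Y_{i-1})-T(X_{i-1})}{t-i+1}.$$
By induction, $|Y_i-X_i|\le(1-i/t)|x-y|$. Hence $Y_t=X_t$ and $|a_i|\le\delta/\sqrt t$, where $\delta=|x-y|/L$. A change of measure gives
$$P^tg(y)=\mathbb E\Big[g(X_t)\exp\sum_{i\le t}\big(\langle a_i,Z_i\rangle-|a_i|^2/2\big)\Big].$$
Append an independent normal coordinate to each $Z_i$, and extend $a_i$ so that $|a_i|=\delta/\sqrt t$. The identity is unchanged, and the weight becomes $e^{\delta\xi-\delta^2/2}$ with $\xi$ standard normal. Among $[0,1]$-valued variables with a given mean, the weighted expectation is largest for an indicator $\mathbf 1_{\xi>u}$. This proves (6), and (b) follows.

For (c), the case $|x-y|<L$ is immediate. Otherwise, let $z$ be the point of the segment $[x,y]$ at distance $L$ from $x$. Markov's inequality gives $P^t(x,\{f>L/4\})\le4\varepsilon$. By (6), $P^t(z,\{f>L/4\})\le1/17$ if $\varepsilon$ is small. Applying (5) and (a) to $(f-L/4)^+$ gives $P^tf(z)\le L/2$. Hence $P^tf(y)\le|x-y|-L/2$. □

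*Proof under (L).* The increments of the martingale $P^{t-j}f(X_j)$ have conditional range at most $2\sigma$. Hoeffding's lemma gives (a).

We construct a coupling for $P^k$. Write $P^k=2^{-k}I+(1-2^{-k})\tilde Q$, where $\tilde Q$ is non-expansive, and put $q=2^{-k-1}p$. From states $x\ne y$, let both copies stay with probability $2^{-k}$. Otherwise use an optimal coupling for $\tilde Q$.

Let $z$ be a neighbor of $x$ on a shortest path to $y$. The outcomes of the form $(z,y')$ have total mass at least $2q$. Remove mass $q$ from these outcomes and mass $q$ from $(x,y)$. Place it on the corresponding outcomes $(x,y')$ and on $(z,y)$. The marginals are unchanged. The mean distance does not increase, because
$$d(x,y')+d(z,y)\le d(z,y')+d(x,y).$$
Now $(x,y)$ and $(z,y)$ each have probability at least $q$. Once the copies meet, let them move together.

Call the coupled chain $(X_j,Y_j)$, and put $\Delta_j=d(X_j,Y_j)$ and $n=\lfloor t/k\rfloor$. Taking $\varepsilon\le1/k$ ensures $n\ge t/(2k)$. The process $\Delta_j$ is a supermartingale.

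For (b), we follow Münch and Salez [2023]. Let $u=n^{-1/2}$, and let $\zeta$ be the meeting time. Before $\zeta$, the increment of $\Delta$ equals $-1$ with probability at least $q$. Its mean is non-positive, so the conditional mean of $e^{-u(\Delta_{j+1}-\Delta_j)}$ is at least $1+qu^2/2$. Optional stopping gives
$$1-u\Delta_0\le\mathbb E\,(1+qu^2/2)^{-(n\wedge\zeta)}\le1-\frac q{2+q}\,\mathbb P(\zeta>n).$$
Thus $\mathbb P(\zeta>n)\le Cd(x,y)/\sqrt n$, which proves (b).

For (c), it suffices to treat $d(x,y)\ge4(k+1)L$. For closer points the Lipschitz bound gives $P^tf(y)\le L/\varepsilon$. Suppose, for a contradiction, that $P^tf(y)>d(x,y)-\varepsilon L$.

Put $f_j=P^{t-jk}f$ and $\Gamma_j=f_j(Y_j)-\Delta_j$. Write the Doob decomposition as $\Delta_j=\Delta_0+M'_j-B_j$, with $B$ non-decreasing. Since $f_j(Y_j)$ is a martingale,
$$\Gamma_j=\Gamma_0+M_j+B_j$$
for a martingale $M$ with $M_0=0$ and increments bounded by $6k\sigma$.

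We have $\Gamma_0>-\varepsilon L$. Also $\Gamma_n\le f_n(X_n)$, which is non-negative with mean $P^tf(x)\le\varepsilon L$. Therefore
$$\mathbb EB_n\le2\varepsilon L,\qquad\mathbb E|M_n|=2\,\mathbb EM_n^+\le4\varepsilon L.$$
Since $\mathbb E|M_n'|\le2k\sigma\sqrt n\le2kL$,
$$\mathbb P(\Delta_n=0)\le\frac{\mathbb EB_n+\mathbb E|M'_n|}{\Delta_0}\le\frac12.$$
Before the copies meet, two outcomes of probability at least $q$ give values of $\Gamma_{j+1}$ that differ by 1. Each such step has conditional variance at least $q/2$, so $\mathbb EM_n^2\ge nq/4$. Azuma's inequality gives $\mathbb EM_n^4\le Cn^2$. By Hölder's inequality,
$$\mathbb E|M_n|\ge(\mathbb EM_n^2)^{3/2}(\mathbb EM_n^4)^{-1/2}\ge cL,$$
where $c$ does not depend on $\varepsilon$. This is a contradiction when $\varepsilon<c/4$. □

### A.2 A Harris argument with a moving target

Set
$$\eta=\varepsilon^2/40,\qquad b=\sqrt{2/\eta},\qquad\theta_0=\varepsilon^2/(16b^2).$$
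Given a probability measure $\mu$, call a Borel set $A$ *large* if $\mu(A)\ge1/2$. Call $\mu$ *$s$-concentrated* if $\mu(d_A>bs)\le\eta$ for every large $A$.

There are two sufficient conditions. First, if $V(\mu)\le s^2$, then (5) gives
$$\mu d_A\le s,\qquad\mu d_A^2\le2s^2\qquad\text{for large }A,\tag{7}$$
so $\mu$ is $s$-concentrated. Second, $\mu$ is $s$-concentrated if some ball of radius $s$ has mass at least $1-\eta$, since every large set meets that ball.

For $s\ge\sigma$, put
$$\tau=s^2/\sigma^2,\qquad t=\lceil4b^2\tau/\varepsilon^2\rceil,\qquad L=\sigma\sqrt t,\qquad\lambda=\varepsilon/L.$$
Then $t\ge1/\varepsilon$, $bs\le\varepsilon L/2$ and $c/s\le\lambda\le1/s$.

**Lemma 2.** *Suppose Assumption 1 holds, $\mu$ is $s$-concentrated, and $\mu P^i\le2\mu$ for all $i\le t$.*

*(1) $P$ has a unique stationary distribution $\pi$. Moreover, $1-\kappa\ge c/\tau$, $V(\pi)\le Cs^2$, and $\pi e^{\lambda d_A}\le C$ for every large $A$.*

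*(2) For each $f\in\mathrm{Lip}$ and $n\ge0$, there is a large set $A$ such that*
$$|P^nf-\pi f|\le Cs\,e^{-cn/\tau}+(d_A-csn/\tau)^+.\tag{8}$$

*(3) Suppose also that $V(\mu)\le s^2$, and let $D=s+W(\delta_y,\mu)$. For every large $A$, every $f\in\mathrm{Lip}$ and all $j,n\ge0$,*
$$P^je^{\lambda d_A}(y)\le C+Ce^{\lambda D-cj/\tau},\tag{9}$$
$$\|P^nf-\pi f\|_{L^2(\delta_yP^j)}\le C\min\{D,\ s\,e^{D/s-cn/\tau}\}.\tag{10}$$

*Proof.* Write $w_A=e^{\lambda d_A/2}$. Let $u$ be $\ell$-Lipschitz with $\mu$-median $a$. Apply concentration to $\{u\le a\}$ and to $\{u\ge a\}$. This shows that $G=\{|u-a|\le\ell bs\}$ has $\mu(G)\ge1-2\eta\ge3/4$. For every non-empty $A\subset G$,
$$|u-a|\le\ell(bs+d_A)\le(2\ell/\lambda)\,w_A.\tag{11}$$

*Step 1: drift.* For a large set $A$, define
$$A'=\big\{x:\ P^t(x,\{d_A>bs\})\le8\eta\big\}.$$
Since $\mu P^t(d_A>bs)\le2\eta$, we have $\mu(A')\ge3/4$. For $x\in A'$, apply (5) and Lemma 1(a) to $(d_A-bs)^+$. This gives
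$$P^td_A(x)\le bs+L\sqrt{8\eta/(1-8\eta)}\le\varepsilon L.$$
Lemma 1(c) now yields $P^td_A\le\max\{L/\varepsilon,\ d_{A'}-\varepsilon L\}$ everywhere. By Lemma 1(a),
$$P^te^{\lambda d_A}\le e^2+e^{-\varepsilon^2/2}e^{\lambda d_{A'}}.$$
The set $A'$ is again large, so we can iterate. Let $K=e^2/(1-e^{-\varepsilon^2/2})$. We obtain sets $A_0=A,A_1,A_2,\dots$, with $\mu(A_n)\ge3/4$ for $n\ge1$, such that
$$P^{nt}e^{\lambda d_A}\le K+e^{-n\varepsilon^2/2}e^{\lambda d_{A_n}}.\tag{12}$$

*Step 2: contraction.* Fix an integer $n_0$, depending only on $\varepsilon$, such that
$$2e^{-n_0\varepsilon^2/2}\le\frac1{16},\qquad\frac{16K}{\varepsilon^2\sqrt{n_0}}\le\frac14,$$
and let $N=n_0t$. We claim that if $A$ is large and $|g|\le w_A$, then there are a large set $A''$ and a number $a$ with
$$|P^Ng-a|\le\tfrac12w_{A''}.\tag{13}$$

Write $g=g_1+g_2$, where $g_1$ is $g$ truncated at $\pm8K$. Then $|g_2|\le\min\{w_A,\ w_A^2/(8K)\}$. Let $E$ denote the right side of (12) for $n=n_0$. We get $P^N|g_2|\le\min\{\sqrt E,\ E/(8K)\}$. Where $E\le2K$, this is at most $1/4$. Elsewhere $E\le w_{A_{n_0}}^2/16$. In both cases,
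$$P^N|g_2|\le\tfrac14w_{A_{n_0}}.$$

By Lemma 1(b), $u=P^Ng_1$ is $\ell$-Lipschitz with $\ell=8K/(\varepsilon L\sqrt{n_0})$. Thus $2\ell/\lambda\le1/4$. Take $a$ and $G$ as in (11), and set $A''=G\cap A_{n_0}$. This set is large, $w_{A_{n_0}}\le w_{A''}$, and $|u-a|\le w_{A''}/4$. This proves (13).

*Step 3: proof of (1).* Fix a ball with center $o$, radius $R$ and $\mu$-mass greater than $1/2$. Every large set meets this ball, so
$$d_A\le d(o,\cdot)+R\quad\text{for all large }A.\tag{14}$$
Apply (12) with $A$ equal to the ball. Together with (14), this shows that the measures $\delta_oP^{nt}$ are tight. Since $P$ is Feller, a weak limit point $\pi$ of their Cesàro averages satisfies $\pi P^t=\pi$. By (12), (14) and the portmanteau theorem, $\pi e^{\lambda d_A}\le K$ for every large $A$. With (11), this gives $V(\pi)\le Cs^2$.

Let $A$ be large and $|g|\le w_A$. Iterating (13) gives $|P^{jN}g-a_j|\le2^{-j}w_{A^{(j)}}$ for some numbers $a_j$ and large sets $A^{(j)}$. Integrating against $\pi$ gives $|\pi g-a_j|\le2^{-j}K$. Hence
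$$|P^{jN}g-\pi g|\le2K\,2^{-j}w_{A^{(j)}}.\tag{15}$$
By (14), $P^{jN}g\to\pi g$ pointwise for bounded $g$. So $\pi$ is the only stationary distribution of $P^N$. Since $\pi P$ is also stationary for $P^N$, we have $\pi P=\pi$.

Let $U=e^{\lambda d(o,\cdot)/2}$. Up to the factor $e^{\lambda R/2}$, it is bounded by $w_A$ when $A$ is the ball, and it bounds $w_A$ for every large $A$. Lemma 1(a) also shows that $P^iU/U$ is bounded for each $i<N$. Thus (15) gives $\kappa\le2^{-1/N}$. Since $N\le C\tau$, we conclude that $1-\kappa\ge c/\tau$.

*Step 4: proof of (2).* Write $n=jN+i$ with $0\le i<N$. Apply (11) to $P^if\in\mathrm{Lip}$, and then apply (15). For some large $A$,
$$|P^nf-\pi f|\le Cs\,2^{-j}w_A.$$
Given $y$, walk along a shortest path toward $A$ to find a point $z$ with
$$d_A(z)\le\frac j{2\lambda}+\sigma,\qquad d(y,z)\le\Big(d_A(y)-\frac j{2\lambda}\Big)^+.$$
At $z$, the preceding bound is at most $Cse^{-j/4}$. Since $P^nf\in\mathrm{Lip}$,
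$$|P^nf(y)-\pi f|\le Cse^{-j/4}+\Big(d_A(y)-\frac j{2\lambda}\Big)^+.$$
If $j\ge1$, then $j\ge n/(2N)$ and (8) follows. If $j=0$, then $n\le C\tau$, and (8) follows after enlarging the constant in its first term.

*Step 5: proof of (3).* Write $j=nt+i$ with $0\le i<t$, and apply $P^i$ to (12). By (7),
$$P^id_{A_n}(y)\le W(\delta_y,\mu)+\mu P^id_{A_n}\le D+s.$$
Lemma 1(a) gives $P^ie^{\lambda d_{A_n}}(y)\le Ce^{\lambda D}$. This proves (9).

In particular, $P^je^{\lambda(d_A-D)}(y)\le C$. For every $r\ge0$, it follows that
$$\|(d_A-r)^+\|_{L^2(\delta_yP^j)}\le Cs\,e^{\lambda(D-r)/2}.$$
Taking $r=D$ shows that $\|d_A\|_{L^2(\delta_yP^j)}\le CD$. Substituting these two bounds into (8) gives (10). □

### A.3 Proof of Theorem 1

Suppose $\theta\le\theta_0$. Then $t(1-\gamma)\le8b^2\theta/\varepsilon^2\le1/2$, so $\gamma^t\ge1/2$. By (2) and (7), Lemma 2 applies to $\mu=\pi_\gamma$. Every large set satisfies
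$$d_A(y)\le\mu d_A+W(\delta_y,\mu)\le D(y),$$
so (8) gives (3). Lemma 2(1) gives the other conclusions, including $1-\gamma\kappa\ge1-\kappa\ge c/\tau$.

If $\theta>\theta_0$, then $1-\gamma\kappa\ge1-\gamma>\theta_0/\tau$. Hence (1) holds in both cases. □

### A.4 Proof of Theorem 2

*Part (1).* The measure $\pi$ is $s$-concentrated for sufficiently large $s$. Lemma 2 with $\mu=\pi$ therefore gives $V(\pi)<\infty$ and $\kappa<1$. Apply the lemma again with $s^2=\sigma^2+V(\pi)$. Every $f\in\mathrm{Lip}$ with $\pi$-median $a$ then satisfies
$$\pi(|f-a|>r)\le Ce^{-cr/s}.\tag{16}$$

We pass to isoperimetry by adapting Ledoux [2011]. For a Borel set $B$, let
$$\pi^+(B)=\liminf_{r\downarrow0}\frac{\pi(d_B<r)-\pi(B)}r.$$
Suppose $v=\pi(B)\in(0,1/2]$, and put $\ell=\sqrt{\log(1/v)}$. For a large absolute constant $C_1$, choose $n$ so that $L_n=\sigma\sqrt n\in[C_1\ell s,\,2C_1\ell s]$. By (6), the function $\psi=\Phi^{-1}(P^n\mathbf 1_B)$ is finite and $1/L_n$-Lipschitz.

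The state $X_n$ is an $L_n$-Lipschitz function of the noise. The Gaussian isoperimetric inequality therefore gives
$$P^n(x,\{d_B<r\})\ge\Phi\big(\psi(x)+r/L_n\big).$$
Integrating against $\pi$ and using Fatou's lemma,
$$\pi^+(B)\ge\pi\varphi(\psi)/L_n.\tag{17}$$

Let $z=\Phi^{-1}(3v/2)$. Since $\pi\Phi(\psi)=v$, Markov's inequality gives $\pi(\psi\le z)\ge1/3$. By (16), $\psi$ differs from its median by more than $\ell/4$ with probability at most $Cv^{cC_1}$. This is at most $v/2$ when $C_1$ is large. The median is therefore at most $z+\ell/4$, and $\pi(\psi>z+\ell/2)\le v/2$. Since $\varphi/\Phi$ is decreasing,
$$\pi\varphi(\psi)\ge\frac\varphi\Phi\Big(z+\frac\ell2\Big)\,\pi\big[\Phi(\psi)\mathbf 1_{\psi\le z+\ell/2}\big]\ge\frac v2\cdot\frac\varphi\Phi\Big(z+\frac\ell2\Big)\ge c\ell v.$$
For small $v$, the last step uses $z\sim-\sqrt2\,\ell$ and $\varphi(-r)/\Phi(-r)\ge r$. For the remaining $v$, it follows from continuity and positivity.

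Thus (17) gives $\pi^+(B)\ge cv/s$. Replacing $B$ by its complement changes $\psi$ to $-\psi$ and leaves the right side of (17) unchanged. Hence, for all Borel sets $B$,
$$\pi^+(B)\ge\frac cs\min\{\pi(B),1-\pi(B)\}.$$
By Cheeger's inequality on a metric probability space, an isoperimetric constant $h$ implies $\mathrm{var}_\pi f\le4h^{-2}\pi|\nabla f|^2$ (see Bobkov and Houdré [1997]). This proves the Poincaré inequality.

For bounded $g$, we have $Pg=G\circ T$, where $G(w)=\mathbb Eg(S(w+\sigma Z))$. Its gradient is $\nabla G(w)=\sigma^{-1}\mathbb E[Zg(S(w+\sigma Z))]$. By the Cauchy–Schwarz inequality, $|\nabla Pg|^2(x)\le\sigma^{-2}\mathrm{var}_{\delta_xP}\,g$. The Poincaré inequality and the law of total variance give
$$\mathrm{var}_\pi Pg\le C\frac{s^2}{\sigma^2}\big(\mathrm{var}_\pi g-\mathrm{var}_\pi Pg\big).$$
This is the upper bound on $1/(1-\kappa_2^2)$. For the lower bound, let $f\in\mathrm{Lip}$. Lemma 1(a) gives
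$$(1-\kappa_2^2)\,\mathrm{var}_\pi f\le\mathrm{var}_\pi f-\mathrm{var}_\pi Pf\le\sigma^2.$$

*Part (2).* Suppose $P$ has no stationary distribution. We show that (4) fails. Let $J=T\circ S$. The chain $Y_n=T(X_n)$ satisfies $Y_{n+1}=J(Y_n+\sigma Z_{n+1})$. It has no stationary distribution either, since a stationary $Y$ would make $S(Y+\sigma Z)$ stationary for $P$.

We construct a function that $J$ never decreases, in the spirit of the horofunction method [Karlsson, 2001]. For $k\ge1$, let
$$F_k(x)=\limsup_{|w|\to\infty}\Big(\min_{0\le i\le k}|J^iw|-|w-x|\Big).$$
Clearly $F_k(0)\le0$. Suppose $F_k(0)<0$. Then there are $\delta,R>0$ such that each $w$ with $|w|\ge R$ has an iterate $J^iw$, $1\le i\le k$, of norm at most $|w|-\delta$. Also $|Jw|\le|w|+|J0|$ for all $w$. Concatenating these blocks of iterates gives
$$|J^nw|\le\max\big\{R+n|J0|,\ \ |w|-\delta\lfloor n/k\rfloor+k|J0|\big\}.$$
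By induction, $\mathbb E_w|Y_n-J^nw|^2\le nm\sigma^2$. For a fixed large $n$, we therefore have $\mathbb E_w|Y_n|\le|w|-1$ outside a compact set, and $\mathbb E_w|Y_n|$ is bounded on that set. A Feller chain with this drift has a stationary distribution [Meyn and Tweedie, 1993, Theorem 12.3.4]. Averaging it over $n$ steps gives a stationary distribution for $Y$, a contradiction.

Thus $F_k(0)=0$ for all $k$. The functions $F_k$ are 1-Lipschitz and decrease to some $F\in\mathrm{Lip}$. We need two properties of $F$.

First, $F\le F\circ J$. Along a sequence attaining $F_{k+1}(x)$, we have $|Jw|\to\infty$ and $|Jw-Jx|\le|w-x|$. Hence $F_{k+1}(x)\le F_k(Jx)$, and we let $k\to\infty$.

Second, for every $x$ there is a unit vector $e$ such that
$$F(y)\ge F(x)+\langle e,y-x\rangle\quad\text{for all }y.$$
For $F_k$, take $e$ to be a limit point of $w/|w|$ along a sequence attaining $F_k(x)$. Then take a limit point of these unit vectors as $k\to\infty$.

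Together, the two properties show that $F(Y_1)$, given $Y_0$, stochastically dominates $F(Y_0)+\sigma\zeta$ with $\zeta$ standard normal.

We may assume $V(\pi_\gamma)<\infty$. Let $\xi$ and $\xi'$ be independent copies of $F(T(X))$ with $X\sim\pi_\gamma$, independent of $\zeta$. The function $\chi(u)=\mathbb E[((u-\xi')^+)^2]$ is non-negative and non-decreasing. By (2), and by the symmetry of $\xi-\xi'$ and of $\xi-\xi'+\sigma\zeta$,
$$\mathrm{var}\,\xi=\mathbb E\chi(\xi)\ge\gamma\,\mathbb E\chi(\xi+\sigma\zeta)=\gamma\Big(\mathrm{var}\,\xi+\frac{\sigma^2}2\Big).\tag{18}$$
Since $F\circ T\in\mathrm{Lip}$, this gives $V(\pi_\gamma)\ge\gamma\sigma^2/(2(1-\gamma))$.

Finally, consider $X_{n+1}=(X_n+\sigma Z_{n+1})^+$ with $\nu=\delta_0$, and take $\xi=X\ge0$. Then $\chi$ vanishes on $(-\infty,0]$, so (18) holds with equality. On the real line, $V(\pi_\gamma)=\mathrm{var}\,X$. This proves equality in (4). The state $X_n$ stochastically dominates the running maximum of a centered Gaussian walk. It therefore tends to infinity in probability, and there is no stationary distribution. □

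### A.5 Proof of Theorem 3

Write $\mu=\pi_\gamma$.

*Part (1).* By (2), the density of $\mu P^n$ with respect to $\mu$ has mean 1 and is at most $\gamma^{-n}$. Its variance is therefore at most $\gamma^{-n}-1$. If $n(1-\gamma)\le1/2$, then
$$|\mu P^nf-\mu f|\le s\sqrt{\gamma^{-n}-1}\le s\sqrt{2n(1-\gamma)}.$$
Next, integrate (8) against $\mu$, using (7) and $(d_A-r)^+\le d_A^2/r$. This gives $|\mu P^nf-\pi f|\le Cs\tau/n$. Take $n=\lceil\tau\theta^{-1/3}\rceil$. Then $n(1-\gamma)\le2\theta^{2/3}\le1/2$, and both errors are at most $Cs\theta^{1/3}$.

*Part (2).* Let $D=D(x)$. Since $D\ge s$ and $\tau\ge1$, summing (3) gives
$$|\mu f-\pi f|\le(1-\gamma)\sum_nW(\delta_xP^n,\pi)\le C(1-\gamma)\tau D^2/s.$$
The function $P_\gamma^nf-\gamma^nP^nf$ is constant. Hence
$$\sigma_\gamma^2(f)\le2\sum_{n\ge0}|\mathrm{cov}_\mu(f,P^nf)|\le2s\sum_{n\ge0}(\mathrm{var}_\mu P^nf)^{1/2}.$$
Each term of the last sum is at most $s$. Since $\mu$ is a mixture of the measures $\delta_xP^j$, inequality (10) also bounds it by $Cse^{D/s-cn/\tau}$. The sum is therefore at most $C\tau D$. □

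### A.6 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Lemma 2 with $\mu=\pi$ and sufficiently large $s$ shows that $V(\pi)<\infty$. Apply it again with $s=s_\pi$, $\tau_\pi=s_\pi^2/\sigma^2$ and $D=s_\pi+W(\delta_x,\pi)$.

Let $f\in\mathrm{Lip}$ have $\pi$-median $a$. By (11) and (9), $P^j(f-a)^2(x)$ is at most $CD^2$ for all $j$. It is at most $Cs_\pi^2$ once $j\ge C\tau_\pi D/s_\pi$. Averaging with the weights $(1-\gamma)\gamma^j$ gives
$$V(\pi_\gamma)\le Cs_\pi^2+C(1-\gamma)\tau_\pi D^3/s_\pi.$$
Therefore
$$\theta\le C(1-\gamma)\tau_\pi+C\big((1-\gamma)\tau_\pi\big)^2(D/s_\pi)^3,$$
which is at most $\theta_0$ under the stated condition. □

*Corollary 1.* Let $R$ be the smallest radius for which the closed ball around $x$ has $\pi_\gamma$-mass at least $1-\eta$. With $n\ge\eta^{-1}\log(1/\alpha)$ samples,
$$\mathbb P(\hat s<R)\le(1-\eta)^n\le\alpha.$$
If $\hat s\ge R$, then $\pi_\gamma$ is $\hat s$-concentrated, and $d_A(x)\le\hat s$ for every large $A$. If also $(1-\gamma)\hat s^2\le\theta_0\sigma^2$, then Lemma 2 applies with $s=\hat s$, as in Section A.3. Its first part gives the bound on $\kappa$. Summing (8) at $x$ with the weights $(1-\gamma)\gamma^n$ gives the bound on the bias. □

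### A.7 Proof of Theorem 4

Put $\bar f=f-\pi f$. Inequality (3) gives
$$\sum_n|P^n\bar f(y)|\le C\frac{\tau D^2}s,\qquad\sum_nn\,|P^n\bar f(y)|\le C\frac{\tau^2D^3}{s^2}.$$
The first inequality bounds $\bar h$. Since $D(\cdot)^2$ is integrable under $\delta_yP$, it also justifies applying $P$ term by term, which gives $(P-I)\bar h=-\bar f$. The second inequality and $1-\gamma^n\le n(1-\gamma)$ give the bound on the bias.

Finally, expand the square and use the Markov property:
$$\mathbb E_yH^2\le2\sum_{j\ge0}\gamma^j\,\|\bar f\|_{L^2(\delta_yP^j)}\sum_{n\ge0}\|P^n\bar f\|_{L^2(\delta_yP^j)}.$$
By (10), the first norm is at most $CD$ and the inner sum is at most $C\tau D^2/s$. Summing over $j$ and multiplying by $\mathbb EN_\gamma=1/(1-\gamma)$ completes the proof. □
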